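\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\hM}{\widehat M}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Optimal confidence sets for matrix completion\\ without knowledge of the noise variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct, in polynomial time, honest confidence sets for matrix completion in the Bernoulli model when the noise variance is only known to lie in an interval. If the interval is a point, we recover the rate of Carpentier, Klopp and L\"offler. Suppose instead that the variance is unknown and that coverage is required over all bounded $m\times m$ matrices of rank at most $\kappa m$, where $\frac{j-1}{j}<\kappa<\frac{j}{j+1}$ for an integer $j$. With $n$ observations, the optimal normalized squared diameter at rank $k$ is then $\min\{1,k^{1/(2j)}m^{2-1/(2j)}/n\}$, up to a factor $m^{o(1)}$. The optimal exponent thus jumps infinitely often as $\kappa\to1$. For bounded $k$ and $n\ge m^{2-1/(2j)}\log m$, our bounds match up to constants.
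\end{abstract}

\section{Introduction}

Matrix completion is the task of reconstructing an $m_1\times m_2$ matrix $M_0$ from about $n$ of its entries. A standard example is a table of ratings in which every user has rated only a few items. The task becomes feasible when $M_0$ has low rank. Without noise, an incoherent matrix can be recovered exactly \cite{CR}. With noise, a matrix of rank $k$ with bounded entries can be estimated with squared error of order $k(m_1+m_2)/n$ per entry, and this rate is minimax \cite{KLT,Klopp}.

Since $k$ is unknown, this rate does not tell the user how accurate the reconstruction is. For that one needs a confidence set which is valid over a large model and small whenever the rank is small. Carpentier, Klopp and L\"offler \cite{CKL} construct such a set in the Bernoulli model, for bounded noise whose variance is known exactly. Carpentier, Klopp, L\"offler and Nickl \cite{CKLN} show that an unknown variance has a price. For $m\times m$ matrices, coverage over ranks up to $K\le m^{1/3}$ forces a normalized squared diameter of order at least $\sqrt K\,m/n$, even at rank one. They give no corresponding upper bound. Later work on entrywise intervals \cite{CFMY,FLP} assumes incoherence and a strong signal, so it does not give coverage over these models.

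This note extends the theorem of \cite{CKL} to arbitrary uncertainty about the variance, for models whose rank is any fixed fraction $\kappa<1$ of the dimension. It also shows that the resulting rates are optimal. For square matrices, unknown variance and bounded true rank, they are as follows.
\[
\begin{array}{c|cccc}
\kappa=K/m&(0,\frac12)&(\frac12,\frac23)&(\frac23,\frac34)&\cdots\\[2pt]\hline
\text{squared diameter}\rule{0pt}{12pt}&m^{3/2}/n&m^{7/4}/n&m^{11/6}/n&\cdots
\end{array}
\]
In particular, the expression $\sqrt K\,m/n$ gives the right order for $\kappa<1/2$ and the wrong one for $\kappa>1/2$. The reason is that a signal of larger rank can imitate more spectral moments of pure noise.

\subsection{Notation, assumptions and preliminary facts}

Let $m=m_1\le m_2$, $d=m_1+m_2$, $N=m_1m_2$ and $p=n/N\le1$. The letter $e$ denotes a position in $[m_1]\times[m_2]$, and also the corresponding basis matrix. We observe the pairs $(Y_e,B_e)$, where
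\[
Y_e=B_e\,(M_{0,e}+\varepsilon_e)
\]
and the $B_e$ are i.i.d.\ Bernoulli$(p)$, independent of the noise. We are given $a,U>0$ and an interval $\Sigma=[\sigma_0^2,\sigma_0^2+\delta]\subset[0,U^2]$.

\begin{assumption}\label{noise}
The $\varepsilon_e$ are independent and centered, have a common variance $\sigma^2\in\Sigma$, and satisfy $\E\exp(\varepsilon_e^2/U^2)\le3$.
\end{assumption}

The setting of \cite{CKL} is the special case $\delta=0$, $|\varepsilon_e|\le U$. Some statements also use the following condition.

\begin{assumption}\label{shape}
$m_1=\lceil\gamma m_2\rceil$ for a fixed $\gamma\in(0,1]$.
\end{assumption}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector, matrix or tensor. The operator, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\circ$ is the entrywise product. The letter $G$ denotes a standard Gaussian $m_1\times m_2$ matrix. Constants $C,c>0$ may change from line to line and depend on the fixed parameters, but never on $n,m_1,m_2,k,\delta$ or $M_0$. Put
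\[
\cA(k,a)=\{A:\rank A\le k,\ \|A\|_\infty\le a\},\qquad
\mu_r(A)=\frac1m\tr\Big[\Big(\frac{AA^T}{m_2}\Big)^r\Big],
\]
so that $\mu_1(A)=\|A\|_2^2/N$.

\begin{definition}
A possibly randomized set $C_n$ is honest at level $\alpha$ over $\cA(K,a)$ if $\PP(M_0\in C_n)\ge1-\alpha$ for all $M_0\in\cA(K,a)$ and all noise laws under consideration. Its normalized squared diameter is $|C_n|^2=\sup_{A,A'\in C_n}\|A-A'\|_2^2/N$.
\end{definition}

Let $\nu$ be the Marchenko--Pastur law with mean $1$ and ratio $\gamma$. Under Assumption \ref{shape}, if $W$ has i.i.d.\ entries from a fixed centered sub-Gaussian law of variance one, then $\mu_r(W)\to\int x^rd\nu$ in $L^2$ \cite{BS}. The orthonormal polynomials of $\nu$ are given by $P_0=1$, $P_1=(x-1)/\sqrt\gamma$ and
$\sqrt\gamma P_{i+1}=(x-1-\gamma)P_i-\sqrt\gamma P_{i-1}$.
Hence $P_i(0)^2=\gamma^{-i}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{christoffel}
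\min\Big\{\int q^2d\nu:\ \deg q\le j,\ q(0)=1\Big\}=\Big(\sum_{i=0}^j\gamma^{-i}\Big)^{-1}=:1-\kappa_j .
\end{equation}
This is the Christoffel function of $\nu$ at zero, the classical bound on the size of an atom given moments \cite{Szego}. We have $0=\kappa_0<\kappa_1<\cdots\to1$, and $\kappa_j=j/(j+1)$ if $\gamma=1$. For a given $j\ge1$ we set
\[
\psi_k=\frac{m_1m_2}{n}\Big(\frac km\Big)^{1/(2j)} .
\]

We use the Gaussian Poincar\'e, log-Sobolev and concentration inequalities \cite{BGL} without further comment. We also use two facts from \cite{Ver}. If $W$ has independent, centered, uniformly sub-Gaussian entries, then $\E\|W\|^b\le C_bd^{b/2}$. For $l\ge k$, the singular values of a standard Gaussian $l\times k$ matrix lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2\exp(-t^2/2)$.

\section{A non-asymptotic confidence set with uncertain variance}

Fix $j\ge1$ and $0<\kappa<\kappa_j$, and let $\eta=(\kappa_j-\kappa)/5$. Let $q$ attain the minimum in \eqref{christoffel} and write $q(x)^2=\sum_{r=0}^{2j}q_rx^r$. Choose an integer $V\ge16$ such that
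\begin{equation}\label{V}
q^2\ge1-\eta\quad\text{on }[0,72/(\eta V)].
\end{equation}
The constants $C_1,C_2,C_3$ below are chosen sufficiently large, in this order.

Give every position, observed or not, an independent uniform label in $[V]$. Let $F_v$ be the indicator matrix of the label $v$, and $\bar F_v$ that of the other labels. With $\lambda=C_1\sqrt{d/p}$, let $\hM_v$ minimize $\|A\|_*$ subject to
\begin{equation}\label{dantzig}
\|A\|_\infty\le a,\qquad\|A-Vp^{-1}F_v\circ Y\|\le\lambda,\qquad\|F_v\circ(A-p^{-1}Y)\|\le\lambda .
\end{equation}
If there is no such $A$, put $\hM_v=0$. This is a variant of the matrix Dantzig selector \cite{CP}. As in \cite{RV}, the remaining data are used to assess the error, here
\[
\Delta_v=\bar F_v\circ(M_0-\hM_v).
\]

The function $f_{r,v}(x,t)=\E_G\,\mu_r(x+\sqrt t\,\bar F_v\circ G)$ is a polynomial in $(x,t)$, so it is also defined for $t<0$. Given a candidate variance $s$, expand $f_{r,v}(x,-s)$ into monomials in $x$ and make the substitution
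\[
\prod_{e\in J}x_e^{b_e}\ \longmapsto\ \prod_{e\in J}p^{-1}\bar F_{v,e}B_e\,(Y_e-\hM_{v,e})^{b_e}\qquad(\text{all }b_e\ge1).
\]
Call the result $\hat\mu_{r,v}(s)$. This combines the reweighting of closed walks of Khetan and Oh \cite{KO} with the Gaussian debiasing of Schatten norms of Th\'epaut and Verzelen \cite{TV}; see also \cite{KV}. For $r=1$ it is a residual sum of squares. With $w_v=\|\bar F_v\|_2^2/N$,
\[
\hat\mu_{1,v}(s)=\frac1n\sum_e\bar F_{v,e}B_e(Y_e-\hM_{v,e})^2-sw_v,\qquad f_{1,v}(x,t)=\mu_1(x)+tw_v .
\]
Define
\[
T_v(s)=\sum_{r=0}^{2j}q_r\frac{\hat\mu_{r,v}(s)}{\hat\mu_{1,v}(s)^r},\qquad
\Sigma_v=\big\{s\in\Sigma:\ \hat\mu_{1,v}(s)\le C_3\psi_1\ \text{ or }\ T_v(s)\ge1-\kappa_j+\eta\big\}.
\]
The idea is as follows. If $s$ is too small, the unexplained part of the residual is white noise, for which $T_v(s)\approx1-\kappa_j$. A true error matrix has many singular values near zero, and these make $T_v$ larger.

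Finally, let $h=\lceil\eta m\rceil$ and
\[
D^2=\max_v\mu_1(\hM_v-\hM_1)+\frac{\sigma_h(\hM_1)^2}{m_2}.
\]
With the convention $\sup\emptyset=0$, our confidence set is
\begin{equation}\label{set}
C_n=\Big\{A:\ \frac{\|A-\hM_1\|_2^2}{N}\le VD^2+\frac{8C_2}{mp}+8\max_v\sup_{s\in\Sigma_v}\hat\mu_{1,v}(s)_+\Big\}.
\end{equation}
Its \emph{basic version} takes $V=16$ and $\Sigma_v=\Sigma$, and omits the second term of $D^2$. It uses only $r=1$.

\begin{theorem}\label{upper}
Let $\alpha\in(0,1)$, $n\ge m\log d$, and let Assumption \ref{noise} hold.
\begin{itemize}
\item[(i)] For all $m_1\le m_2$, the basic version of $C_n$ is honest at level $\alpha$ over $\cA(m,a)$. If $M_0\in\cA(k,a)$, $1\le k\le m$, then with probability at least $1-\alpha$,
\[
|C_n|^2\le C\Big(\frac{kd}n+\delta\Big).
\]
\item[(ii)] Let Assumption \ref{shape} hold and $\kappa<\kappa_j$. The set \eqref{set} is honest at level $\alpha$ over $\cA(\kappa m,a)$. If $M_0\in\cA(k,a)$, $1\le k\le m$, then with probability at least $1-\alpha$,
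\[
|C_n|^2\le C\Big(\frac{kd}n+\min\{\delta,\psi_k\}\Big).
\]
\end{itemize}
\end{theorem}

For $\delta=0$, part (i) gives the rate of \cite[Theorem 1]{CKL} at any fixed level, now for sub-Gaussian noise. We do not track the dependence of $C$ on $a,U,\alpha$. The main improvement is part (ii).

The center in \cite{CKL} is a projection onto the non-convex set $\cA(k,a)$. Here one solves $V$ semidefinite programs, sums $O(d^{4j})$ terms, and solves univariate polynomial inequalities of bounded degree. For fixed $\kappa$ this takes polynomial time.

\begin{proof}[Proof of Theorem \ref{upper}]
By Lemmas \ref{pilot} and \ref{moments}, with probability at least $1-2\alpha/3$ we have, for all $v$, all $s\in\Sigma$ and $1\le r\le2j$,
\begin{gather}
\|\Delta_v\|\le4\lambda,\qquad\|\hM_v-M_0\|_2^2\le32\lambda^2\rank M_0,\label{e1}\\
|\hat\mu_{r,v}(s)-f_{r,v}(\Delta_v,\sigma^2-s)|\le\frac{C_2}{mp^r}.\label{e2}
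\end{gather}
We work on this event. Write $\Delta=M_0-\hM_1$ and $\rho^2=\mu_1(\Delta)$.

\emph{Coverage.} We may assume $\rho^2>VD^2+8C_2/(mp)$, since otherwise $M_0\in C_n$. The labels partition the positions, so some $v$ satisfies $\|F_v\circ\Delta\|_2^2\le\|\Delta\|_2^2/V$. For this $v$,
\begin{equation}\label{pigeon}
\|\Delta_v-\Delta\|_2\le\|F_v\circ\Delta\|_2+\|\hM_v-\hM_1\|_2\le2\rho\sqrt{N/V}.
\end{equation}
Thus $\mu_1(\Delta_v)\ge\rho^2/4$, and \eqref{e2} gives $u:=\hat\mu_{1,v}(\sigma^2)\ge\rho^2/8$. It remains to show that $\sigma^2\in\Sigma_v$. This is clear for the basic version, and also if $u\le C_3\psi_1$.

Suppose that $u>C_3\psi_1$, and let $K=\lfloor\kappa m\rfloor$. Weyl's inequality and \eqref{pigeon} give
\[
\sigma_{K+2h-1}(\Delta_v)\le\sigma_{K+1}(M_0)+\sigma_h(\hM_1)+\sigma_h(\Delta_v-\Delta)\le3\rho\sqrt{\frac{m_2}{\eta V}} .
\]
So at least $(1-\kappa-2\eta)m$ eigenvalues of $\Delta_v\Delta_v^T/(m_2u)$ lie in the interval of \eqref{V}. Since $q^2\ge0$ everywhere,
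\[
\sum_rq_ru^{-r}\mu_r(\Delta_v)\ge1-\kappa-3\eta .
\]
By \eqref{e2}, this sum differs from $T_v(\sigma^2)$ by at most $C_2\sum_{r=1}^{2j}|q_r|C_3^{-r}m^{r/(2j)-1}$, which is at most $\eta$ for large $C_3$. Hence $T_v(\sigma^2)\ge1-\kappa-4\eta=1-\kappa_j+\eta$, as required.

\emph{Diameter.} Let $\rank M_0\le k$. By \eqref{e1}, the first term of $D^2$ is at most $Ckd/n$. The same holds for the second term. If $k\le h/2$, then
$\sigma_h(\hM_1)^2\le\sigma_{h-k}(\Delta)^2\le2\|\Delta\|_2^2/h$.
If $k>h/2$, the term is at most $a^2/\eta$, while $kd/n\ge\eta/2$. Moreover $1/(mp)\le d/n$, and \eqref{e1}--\eqref{e2} give $\hat\mu_{1,v}(s)\le Ckd/n+\delta$ on $\Sigma$. This proves the bound in (i) for both versions of $C_n$.

For (ii) we may take $m$ large, since otherwise $\delta\le U^2\le C\psi_k$. Let $H\ge C_3$ be a large constant. It suffices to show that any $s\in\Sigma$ with $u:=\hat\mu_{1,v}(s)>H\psi_k$ lies outside $\Sigma_v$.

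By \eqref{e1}, $\mu_r(\Delta_v)\le Ck/(mp^r)$. For $1\le r\le2j$, both $\mu_r(\Delta_v)$ and the error in \eqref{e2} are therefore at most $Cu^r/H$. Taking $r=1$ gives
\[
(\sigma^2-s)w_v/u=1+O(1/H),
\]
and in particular $s<\sigma^2$. Minkowski's inequality for the norm $(\E_G\mu_r(\cdot))^{1/(2r)}$ yields
\[
\Big|f_{r,v}(\Delta_v,\sigma^2-s)^{1/(2r)}-\sqrt{\sigma^2-s}\,\big(\E_G\mu_r(\bar F_v\circ G)\big)^{1/(2r)}\Big|\le\mu_r(\Delta_v)^{1/(2r)} .
\]
The entries of $\bar F_v\circ G$ are i.i.d., so $w_v^{-r}\E_G\mu_r(\bar F_v\circ G)\to\int x^rd\nu$ in probability. This quantity depends only on the labels. Hence, outside a further event of probability $\alpha/3$, all the ratios $\hat\mu_{r,v}(s)/u^r$ are as close as we wish to $\int x^rd\nu$ once $H$ and $m$ are large, uniformly over such $s$. Then $T_v(s)<\int q^2d\nu+\eta=1-\kappa_j+\eta$, so $s\notin\Sigma_v$.
\end{proof}

\section{Optimality of the diameter}

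\begin{theorem}\label{lower}
Let Assumption \ref{shape} hold. Fix $\kappa\in(\kappa_{j-1},1]$, $0<\sigma_0<U$ and $\epsilon>0$. There are $c,m_0>0$ such that the following holds for $m\ge m_0$ and all $n$ and $\delta$. Let $C_n$ be honest at level $\alpha$ over $\cA(\kappa m,a)$ for i.i.d.\ Gaussian noise with variance in $\Sigma$.
\begin{itemize}
\item[(i)] For $M_0=0$ and some $\sigma^2\in\Sigma$, with probability at least $1-2\alpha-\epsilon$,
\[
|C_n|^2\ge c\min\{\delta,\ \psi_1,\ 1/\log m\}.
\]
\item[(ii)] For every $1\le k\le\kappa m$ there are $M_0\in\cA(k,a)$ and $\sigma^2\in\Sigma$ such that, with probability at least $1-2\alpha-\epsilon$,
\[
|C_n|^2\ge c\min\{\delta,\ m^{-\epsilon}\psi_k,\ m^{-\epsilon}\}.
\]
\end{itemize}
Part (i) also holds if Gaussian noise is replaced, in both hypothesis and conclusion, by noise satisfying Assumption \ref{noise} with $|\varepsilon_e|\le U$.
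\end{theorem}

The last sentence covers the noise model of \cite{CKL,CKLN}. Since the trivial set $\cA(m,a)$ has normalized squared diameter $4a^2$, Theorems \ref{upper} and \ref{lower} give the following.

\begin{corollary}
Let Assumption \ref{shape} hold, $\kappa_{j-1}<\kappa<\kappa_j$ and $0<\alpha<1/3$. Let $\Sigma\subset(0,U^2/4]$ be a fixed interval of positive length. Let $r_k^*$ be the infimum of those $r$ for which some set, honest at level $\alpha$ over $\cA(\kappa m,a)$ under Assumption \ref{noise}, satisfies $\PP(|C_n|^2\le r)\ge1-\alpha$ for all $M_0\in\cA(k,a)$ and all such noise. Then, uniformly in $n$ and $1\le k\le\kappa m$,
\[
r_k^*=m^{o(1)}\min\Big\{1,\ \frac{k^{1/(2j)}\,m^{2-1/(2j)}}{n}\Big\}.
\]
If $k$ is bounded and $n\ge m^{2-1/(2j)}\log m$, then $r_k^*\asymp m^{2-1/(2j)}/n$. A single confidence set attains these rates for all $k$.
\end{corollary}

We do not determine the factor $m^{o(1)}$ for growing $k$, or the rate at the critical values $\kappa=\kappa_j$.

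The proof uses priors with matching moments. This method goes back to \cite{LNS} and is applied to singular values in \cite{TV}.

\begin{proof}[Proof of Theorem \ref{lower}]
Assume $\delta>0$. Fix $\kappa'\in(\kappa_{j-1},\kappa)$ and let $Z=Z(G)$ be the matrix of Lemma \ref{prior}. Its entries are centered Lipschitz functions of $G$. They are therefore uniformly sub-Gaussian, and $\|Z\|_\infty\le C\sqrt{\log m}$ with probability $1-o(1)$.

Put $k=0$ in part (i). For a suitable $\rho^2\le\delta$ we construct two mixtures $\mathbf P_0,\mathbf P_1$ of laws of the data, with noise variances $\sigma_0^2+\rho^2$ and $\sigma_0^2$. With probability $1-o(1)$, the signal under $\mathbf P_0$ will lie in $\cA(k,a)$, and the signal under $\mathbf P_1$ will lie in
\[
\mathcal F=\{A\in\cA(\kappa m,a):\ \mu_1(A-A')\ge\rho^2/4\ \text{ for all }A'\in\cA(k,a)\}.
\]
It then suffices to prove $\TV(\mathbf P_0,\mathbf P_1)\le\epsilon/2$. Indeed, by honesty $C_n$ meets $\mathcal F$ with $\mathbf P_1$-probability at least $1-\alpha-o(1)$. Under $\mathbf P_0$ it therefore both meets $\mathcal F$ and contains the signal with probability at least $1-2\alpha-\epsilon/2-o(1)$. Conditioning on a suitable value of the signal gives $|C_n|^2\ge\rho^2/4$ with the stated probability.

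\emph{Part (i), Gaussian noise.} Take $\rho^2=c_0\min\{\delta,\psi_1,1/\log m\}$ with $c_0$ small. The signal is $0$ under $\mathbf P_0$ and $\rho Z$ under $\mathbf P_1$. By Lemma \ref{prior}, $\rho Z\in\mathcal F$ with probability $1-o(1)$.

Condition on $B$, and let $\mathsf p_0,\mathsf p_1$ be the densities of the observed entries. For an observed $e$, put $f=\partial_e\log(\mathsf p_1/\mathsf p_0)$ and $g(z)=\E[f(Y)\mid Z=z]$, with expectations under $\mathbf P_1$. Integration by parts gives
\[
(\sigma_0^2+\rho^2)\E f^2=\E[Y_ef]-(\sigma_0^2+\rho^2)\E\partial_ef=\rho\,\E[Z_eg(Z)-\partial_eg(Z)] .
\]
The Hermite expansion of $f$ in the noise gives
\begin{equation}\label{bessel}
\|\nabla^sg(z)\|_2^2\le C_s\,\rho^{2s}\,\E[f^2\mid Z=z],\qquad s\ge0 .
\end{equation}
So $\E f^2\le C\beta_e(B)^2$, with $\beta_e$ as in Lemma \ref{stein}. Here $t=p\rho^2\le c_0m^{-1/(2j)}$. The log-Sobolev inequality and Lemma \ref{stein} now give
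\begin{equation}\label{kl}
\KL(\mathbf P_1\|\mathbf P_0)\le C\,\E\sum_eB_e\beta_e(B)^2\le Cc_0+o(1).
\end{equation}
Pinsker's inequality finishes this case.

\emph{Part (i), bounded noise.} Keep the same $\rho$ and fix $u_0\in(\sigma_0,U)$. Let $\pi_x$ be the law on $\{-u_0,0,u_0\}$ with
\[
\pi_x(\pm u_0)=\frac{\sigma_0^2+x^2\pm u_0x}{2u_0^2}.
\]
It has mean $x$ and variance $\sigma_0^2$. Choose $x_1>0$ such that $u_0+2x_1\le U$ and all three masses are bounded away from zero for $|x|\le2x_1$. Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le2x_1$ and $\varphi(x)=x$ on $[-x_1,x_1]$.

Under $\mathbf P_1$ take $M_e=\varphi(\rho Z_e)$, and draw $M_e+\varepsilon_e$ from $\pi_{M_e}$, independently given $Z$. Then $M=\rho Z$ with probability $1-o(1)$. Under $\mathbf P_0$ take $M=0$ and i.i.d.\ symmetric noise on the same three points, with variance $\sigma_0^2+\rho^2$.

Condition on $B$ and order the observed positions. By the chain rule and $\KL\le\chi^2$, the conditional divergence is at most
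\[
C\sum_eB_e\,\E\Big(\E[M_e\mid Y_{<e}]^2+\E[M_e^2-\rho^2\mid Y_{<e}]^2\Big).
\]
We bound these terms by duality. Let $f=f(Y_{<e})$ satisfy $\E f^2\le1$, and define $g$ as before. It does not depend on $z_e$.

Inequality \eqref{bessel} still holds. A partial derivative of $g$ of order $s\ge1$ is the conditional inner product of $f$ with a product of centered independent factors, one for each coordinate differentiated, and this product is bounded by $C\rho^s$. Products involving different sets of coordinates are orthogonal, and each set occurs a bounded number of times. So Bessel's inequality applies.

The function $\tilde g(z)=\varphi(\rho z_e)g(z)$ also satisfies \eqref{bessel}. For small $c_0$ we have $\PP(|\rho Z_e|>x_1)\le m^{-8}$, and therefore
\begin{align*}
\E[M_ef]&=\rho\,\E[Z_eg-\partial_eg]+O(m^{-2}),\\
\E[(M_e^2-\rho^2)f]&=\rho\,\E[Z_e\tilde g-\partial_e\tilde g]+O(m^{-2}).
\end{align*}
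Both are $O(\beta_e(B)+m^{-2})$. Thus \eqref{kl} holds with an additional term $O(m^{-2})$.

\emph{Part (ii).} We may take $\epsilon$ small and lose a factor $m^{-O(\epsilon)}$. Fix an integer $R>3/\epsilon$. Part (i) covers $k<R$. After decreasing $k$, we may thus assume that $k\le m^{1-\epsilon}$ and that $k$ is a positive multiple of $R$. Put
\begin{equation}\label{param}
\theta=m^{-\epsilon},\quad\bar p=\max\{p,(k/m)^{1/(2j)}\},\quad\zeta^2=\frac{m_2\theta}{\bar p},\quad\rho^2=\min\{\delta,\theta^2\psi_k,\theta^2\}.
\end{equation}
Note that $\bar pm\ge\max\{k,\sqrt m\}$.

Let $G_1,G_2$ be standard Gaussian matrices of sizes $m_1\times k$ and $m_2\times k$, with $G,G_1,G_2$ independent. For $y\in\mathbb R^R$, let $\Lambda_y$ be the diagonal matrix in which each $y_l$ appears $k/R$ times, and put $S_y=G_1\Lambda_yG_2^T/\sqrt N$. With $y^0=(1,\dots,R)$ and the bounded random vector $y$ of Lemma \ref{spikes}, define
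\begin{equation}\label{X}
X_0=\zeta S_{y^0}+\rho G,\qquad X_1=\zeta S_y+\rho Z .
\end{equation}
Let $\mathbf P_i$ be the law of $(B,B\circ(X_i+\sigma_0G'))$, where $G'$ is an independent copy of $G$. The signal is $\zeta S_{y^0}$ under $\mathbf P_0$ and $X_1$ under $\mathbf P_1$.

With probability $1-o(1)$, the entries of $\zeta S_{y^0}$ and $\zeta S_y$ are bounded by $C\zeta\sqrt{k/N}\log m\le C\sqrt\theta\log m$, and those of $\rho Z$ are also $o(1)$. On the event of Lemma \ref{prior}, $\rank X_1\le k+\kappa'm\le\kappa m$. On that event the squared distance from $X_1$ to any matrix of rank at most $k$ is at least
$\rho^2(\|Z\|_2^2-2k\|Z\|^2)\ge\rho^2N/4$.
So the signals lie in the required sets.

With probability $1-o(1)$, all row and column sums of $B$ are at most $2\bar pm_2$. For such $B$, Lemma \ref{spikes} shows that $B\circ X_0/\sigma_0$ and $B\circ X_1/\sigma_0$ can be changed on an event of probability $o(1)$ so as to satisfy the hypotheses of Lemma \ref{two}, with Poincar\'e constant $C\theta$. All bounds are uniform in $B$, and $N\theta^R\to0$. Hence $\TV(\mathbf P_0,\mathbf P_1)\to0$.
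\end{proof}

\appendix
\section{Technical lemmas for Theorem \ref{upper}}

\begin{lemma}\label{pilot}
For $C_1$ large enough, \eqref{e1} holds for all $v$ with probability at least $1-\alpha/3$.
\end{lemma}

\begin{proof}
We use \cite[Corollary 3.3]{BvH} in the following form. Let $b$ be a fixed zero-one matrix with row and column sums at most $L$, and let $\xi$ have independent, centered, uniformly sub-Gaussian entries. Then $\E\|b\circ\xi\|\le C(\sqrt L+\sqrt{\log d})$.

If $b$ has independent Bernoulli entries with means at most $p$, its largest row or column sum has expectation at most $C(pd+\log d)\le Cpd$. By symmetrization, both operator norms in \eqref{dantzig} thus have expectation at most $C\sqrt{d/p}$ at $A=M_0$. For the second one we condition on $F_v$. By Markov's inequality, $M_0$ is feasible for all $v$ with probability at least $1-\alpha/3$.

On this event $H=\hM_v-M_0$ satisfies $\|H\|\le2\lambda$ and $\|F_v\circ H\|\le2\lambda$, so $\|\Delta_v\|\le4\lambda$. Let $H''$ be the projection of $H$ onto the matrices whose row and column spaces are orthogonal to those of $M_0$, and let $H'=H-H''$. From $\|\hM_v\|_*\le\|M_0\|_*$ we get $\|H''\|_*\le\|H'\|_*$. Since $\rank H'\le2\rank M_0$,
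\[
\|H\|_2^2\le2\lambda\|H\|_*\le4\lambda\sqrt{2\rank M_0}\,\|H\|_2.\qedhere
\]
\end{proof}

\begin{lemma}\label{moments}
For $C_2$ large enough, the following has probability at least $1-\alpha/3$: for every $v$ with $\|\Delta_v\|\le4\lambda$, inequality \eqref{e2} holds for all $1\le r\le2j$ and $s\in[0,U^2]$.
\end{lemma}

\begin{proof}
Condition on the labels and on the data with label $v$, and suppose $\|\Delta_v\|\le4\lambda$. The difference in \eqref{e2} is a polynomial of degree at most $r$ in $s$. By interpolation at $r+1$ fixed points and Markov's inequality, it suffices to bound its $L^2$ norm by $C/(mp^r)$ for fixed $s$.

Write $f=f_{r,v}(\cdot,-s)$ and $W=\Delta_v+\bar F_v\circ\varepsilon$. We use the following fact. If $\xi$ has bounded moments up to order $2r$, and $P$ is a univariate polynomial of degree at most $2r$, then
\begin{equation}\label{tri}
\sum_{i\ge i_0}|P^{(i)}(0)|\le C\sum_{i\ge i_0}|\E P^{(i)}(\xi)| .
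\end{equation}
This holds because the two vectors are related by a unitriangular matrix with bounded entries.

\emph{Derivatives.} For real or complex $x$, let $H=\left(\begin{smallmatrix}0&x\\x^T&0\end{smallmatrix}\right)$, so that $\tr[(xx^T)^r]=\frac12\tr H^{2r}$. Its derivative in the directions $e_1,\dots,e_b$ is a sum of boundedly many products
$\prod_{l=1}^b(H^{a_l})_{y_lz_{l+1}}$.
Here $\sum a_l=2r-b$, $z_{b+1}=z_1$, and $y_l,z_l$ are the row and column index of $e_l$ in some order. Summing squares over the indices, and using $\|H^{a}\|_2^2\le d\|x\|^{2a}$, gives the first of the bounds
\begin{equation}\label{der}
\|\nabla^b\mu_r(x)\|_2\le\frac{Cd^{b/2}\|x\|^{2r-b}}{m\,m_2^r}\ \ (b\ge1),\qquad
\sum_e|\partial_e^b\mu_r(x)|\le\frac{Cd^{b/2}\|x\|^{2r-b}}{m\,m_2^r}\ \ (b\ge3).
\end{equation}
The second is immediate for $b\ge4$, as there are at most $d^2$ positions. For $b=3$, each of the two indices of $e$ occurs three times, so some factor involves both. We then use $\sum_{y,z}|(H^a)_{yz}|\le d^{3/2}\|x\|^a$.

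We apply \eqref{der} through the identity $f(x)=\E_G\mu_r(x+\mathrm i\sqrt s\,\bar F_v\circ G)$. All the random arguments below have operator norm $O(\sqrt{d/p})$ in each $L^b$.

\emph{Variance.} For $e$ with label different from $v$, define
$\mathcal L_eP=P(0)+p^{-1}B_e(P(W_e)-P(0))$.
These random linear functionals are independent. The statistic $\hat\mu_{r,v}(s)$ is their tensor product applied to $f$, with the variables of label $v$ set to zero. Since $\E\mathcal L_eP=\E P(W_e)$, its mean is $\E f(W)$. By \eqref{tri} and $\|\Delta_v\|_\infty\le2a$,
\[
\E(\mathcal L_eP)^2\le(\E P(W_e))^2+\frac Cp\sum_{i\ge1}(\E P^{(i)}(W_e))^2 .
\]
Inequalities between positive semidefinite forms are preserved by tensor products. Therefore
\[
\Var\hat\mu_{r,v}(s)\le C\sum_{b=1}^{2r}p^{-b}\|\E\nabla^bf(W)\|_2^2\le\frac C{m^2p^{2r}} .
\]

\emph{Bias.} Let $W^t$ be obtained from $W$ by independently replacing each $\varepsilon_e$, with probability $t$, by an $N(0,\sigma^2)$ variable. Then $\E f(W^1)=f_{r,v}(\Delta_v,\sigma^2-s)$, because this is a polynomial identity in $s$ which is clear for $s\le0$.

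The derivative of $\E f(W^t)$ in $t$ is the sum over $e$ of the expected effects of replacing the noise at $e$. The two noise laws have the same first two moments. So \eqref{tri} and \eqref{der} give
\[
\Big|\frac d{dt}\E f(W^t)\Big|\le C\sum_{b=3}^{2r}\sum_e|\E\partial_e^bf(W^t)|\le\frac C{mp^r}.\qedhere
\]
\end{proof}

\section{Technical lemmas for Theorem \ref{lower}}

Here $N\asymp m^2$. A quantity is \emph{negligible} if it is $O(m^{-b})$ for every $b$. Invariance and equivariance refer to the action $x\mapsto O_1xO_2^T$ of $O(m_1)\times O(m_2)$. The group average of a polynomial of degree at most $2L+1$ is a symmetric polynomial of degree at most $L$ in the squared singular values. Hence it is a function of $\mu_1,\dots,\mu_L$, which gives the following fact.

\begin{itemize}
\item[(M)] Let $X,X'$ be equivariant functions of a random element with invariant law. If $\mu_r(X)=\mu_r(X')$ for $r\le L$ on an invariant event $\Omega$, then $\E[P(X)1_\Omega]=\E[P(X')1_\Omega]$ for all polynomials $P$ of degree at most $2L+1$.
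\end{itemize}

\begin{lemma}\label{prior}
Let $\kappa_{j-1}<\kappa'<1$. There is an equivariant map $G\mapsto Z$ which is $C$-Lipschitz for $\|\cdot\|_2$ and satisfies $\|Z\|\le C\sqrt m$. Moreover, on an invariant event $\Omega$ whose complement has negligible probability,
\[
\|G\|\le3\sqrt{m_2},\quad\rank Z\le\kappa'm,\quad\mu_1(Z)\ge\tfrac12,\quad\mu_r(Z)=\mu_r(G)\ \text{ for }r\le2j-1 .
\]
\end{lemma}

\begin{proof}
Let $L=2j-1$ and fix $w\in(1-\kappa',1-\kappa_{j-1})$. Consider the functional
\[
\ell(P)=\int P\,d\nu-wP(0)-w'\int_0^1P(x)\,dx .
\]
By \eqref{christoffel}, the forms $\ell(P^2)$ and $\ell(xP^2)$ are positive definite on polynomials of degree at most $j-1$ when $w'=0$. They remain so for some $w'>0$. Gauss quadrature then represents $\ell$, on polynomials of degree at most $L$, by a positive measure with finitely many atoms in $(0,\infty)$. Adding back the two subtracted measures gives a compactly supported probability measure $\nu_*$ on $[0,\infty)$. It has infinite support, mass $w$ at zero, and the same first $L$ moments as $\nu$.

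For a measure $\varrho$ and $t\in\mathbb R^L$, consider the following equations in $z\in\mathbb R^L$:
\begin{equation}\label{ift}
\int y^r\Big(1+\sum_{l=0}^{L-1}z_ly^l\Big)^{2r}d\varrho(y)=t_r,\qquad1\le r\le L .
\end{equation}
They involve only finitely many moments of $\varrho$. For $\varrho=\nu_*$ and $t_r=\int x^rd\nu$, they are solved by $z=0$. The Jacobian there is $(2r\int y^{r+l}d\nu_*)_{r,l}$, which is invertible because $y\,d\nu_*$ has infinite support. By the implicit function theorem, on a ball around these data there is a solution $z$ that depends in a Lipschitz way on $t$ and on the moments of $\varrho$. Extend it to a bounded Lipschitz function on the whole space.

Let $\xi\ge0$ with $\xi^2\sim\nu$, and choose $x_0$ with $\PP(\xi\le x_0)=w$. The quantile transform gives a bounded function $\phi_*$ which vanishes on $[0,x_0]$ and satisfies $\phi_*(\xi)^2\sim\nu_*$. Approximate it by a bounded Lipschitz function $\phi$, also vanishing on $[0,x_0]$, so closely that the data given by the law of $\phi(\xi)^2$ and $t_r=\int x^rd\nu$ lie in the interior of the ball.

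Write $G=\sqrt{m_2}\sum_ix_iu_iv_i^T$ for the singular value decomposition. Evaluate $z$ with $\varrho$ the empirical law of the $\phi(x_i)^2$ and $t_r=m^{-1}\sum_i\min(x_i,3)^{2r}$. Set
\[
Z=\sqrt{m_2}\sum_i\Big(\phi(x_i)+\sum_lz_l\phi(x_i)^{2l+1}\Big)u_iv_i^T .
\]
Applying a Lipschitz function that vanishes at zero to the singular values is a Lipschitz operation for $\|\cdot\|_2$. The empirical averages defining $z$ are $C/\sqrt N$-Lipschitz in $G$, and the matrices multiplying the $z_l$ have norm $\|\cdot\|_2\le C\sqrt N$. Hence $Z$ is $C$-Lipschitz.

By the Marchenko--Pastur theorem and Gaussian concentration, the following hold outside an event of negligible probability: the empirical data lie in the ball, $\max x_i\le3$, $\mu_1(G)\ge1/2$, and at most $\kappa'm$ of the $x_i$ exceed $x_0$. Now \eqref{ift} gives the claim.
\end{proof}

A random vector $X$ has \emph{Poincar\'e constant at most $\theta$} if $\Var g(X)\le\theta\,\E\|\nabla g(X)\|_2^2$ for all smooth $g$. For bounded $X$, its Appell tensors \cite{Ans} are
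\[
\mathsf A_s(x)=\nabla_\xi^s\,\frac{\exp\langle\xi,x\rangle}{\E\exp\langle\xi,X\rangle}\Big|_{\xi=0}.
\]
Their connection with Poincar\'e inequalities is studied in \cite{BK,LZ}. We need only two elementary bounds.

\begin{lemma}\label{appell}
Let $X$ be bounded, with Poincar\'e constant at most $\theta$. For smooth $g$ and $s\ge1$,
\begin{gather}
\|\E[g(X)\mathsf A_s(X)]\|_2^2\le C_s\theta^s\Var g(X),\label{ap1}\\
\E\Big(g(X)-\sum_{b<s}\frac1{b!}\langle\E\nabla^bg(X),\mathsf A_b(X)\rangle\Big)^2\le\theta^s\,\E\|\nabla^sg(X)\|_2^2.\label{ap2}
\end{gather}
\end{lemma}

\begin{proof}
If $\E\nabla^bf(X)=0$ for all $b<s$, iterating the Poincar\'e inequality gives $\E f^2\le\theta^s\E\|\nabla^sf\|_2^2$. For a symmetric tensor $T$, the generating function shows that $\E\nabla^b\langle T,\mathsf A_s\rangle$ equals $s!\,T$ if $b=s$, and zero otherwise. This proves \eqref{ap2}. It also proves $\E\langle T,\mathsf A_s\rangle^2\le s!^2\theta^s\|T\|_2^2$, from which \eqref{ap1} follows by duality.
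\end{proof}

The next proof builds on Fathi's construction of higher-order Stein kernels from a Poincar\'e inequality \cite{Fathi}. Missing entries create an additional difficulty: a term with a repeated position gains fewer powers of $p$. We use invariance to show that such terms are small.

\begin{lemma}\label{stein}
Let $Z$ be as in Lemma \ref{prior}, $\rho\le1$ and $t=p\rho^2\le m^{-1/(2j)}$. There are numbers $\beta_e(B)$ with
\[
\E\sum_eB_e\beta_e(B)^2\le C(mt^{2j}+t)+o(1)
\]
and the following property. Fix $B$. Let $g$ be smooth, depend only on the observed coordinates, and satisfy $\E\|\nabla^sg(Z)\|_2^2\le\rho^{2s}$ for $1\le s<8j$. Then
$\rho\,|\E[Z_eg(Z)-\partial_eg(Z)]|\le\beta_e(B)$.
\end{lemma}

\begin{proof}
The matrix $Z$ is centered and has Poincar\'e constant at most $C$. Its cumulant tensors satisfy $\cK_{s+1}(x,\cdot)=\E[\langle x,Z\rangle\mathsf A_s(Z)]$. By \eqref{ap1}, the maps $x\mapsto\cK_{s+1}(x,\cdot)$ have bounded operator norm, so $\|\cK_{s+1}\|_2^2\le CN$. Put $T_2=\cK_2-I$ and $T_b=\cK_b/(b-1)!$ for $3\le b<8j$. By (M), $\|T_b\|_2$ is negligible for $b<4j$.

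Let $g^\circ$ be the remainder inside the square in \eqref{ap2}, with $s=8j-1$. The functional $\nabla^sg\mapsto\E[\langle x,Z\rangle g^\circ]$ is well defined and has norm at most $C\|x\|_2$ in $L^2$. Let $T_{8j}(x,\cdot)$, a function of $Z$, be its Riesz representative in the closure of the fields $\nabla^sg$. By uniqueness it is linear in $x$ and equivariant. So $T_{8j}$ is a random tensor with invariant law and $\E\|T_{8j}\|_2^2\le CN$. We obtain
\[
\E[Z_eg-\partial_eg]=\sum_{b=2}^{8j}\E\langle T_b(e,\cdot),\nabla^{b-1}g\rangle .
\]
By the Cauchy--Schwarz inequality we may take
\[
\beta_e(B)=\sum_b\rho^b\Big(\sum_{e_2,\dots,e_b}B_{e_2}\cdots B_{e_b}\,\E T_b(e,e_2,\dots,e_b)^2\Big)^{1/2}.
\]
Let $\#\mathbf e$ be the number of distinct positions in a tuple $\mathbf e$. Since $\rho\le1$,
\begin{equation}\label{masked}
\E\sum_eB_e\beta_e(B)^2\le C\sum_{b=4j}^{8j}\sum_{\mathbf e}t^{\#\mathbf e}\,\E T_b(\mathbf e)^2+o(1).
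\end{equation}
We claim that
\begin{equation}\label{diag}
\sum_e\E\|T_b(e,e,e,\cdot)\|_2^2\le C\ \ (4j\le b\le8j),\qquad
\sum_e\|T_b(e,e,\cdot)\|_2^2\le Cm\ \ (4j\le b<8j).
\end{equation}
Granting this, the tuples in \eqref{masked} in which some position occurs at least three times contribute at most $Ct$. Those with $\#\mathbf e\ge4j$ contribute at most $CNt^{4j}\le Cmt^{2j}$. Each remaining tuple has $b<8j$, a repeated position, and $\#\mathbf e\ge2j$. These contribute at most $Cmt^{2j}$, which proves the lemma.

It remains to prove \eqref{diag}. The argument applies to any choice of the repeated slots. By invariance, each sum equals $N$ times the expectation obtained by replacing $e$ with $u_1u_2^T$, where the $u_i$ are independent and uniform on the unit spheres of $\mathbb R^{m_i}$. Wick's formula gives
\[
\E\,u_i^{\otimes3}(u_i^{\otimes3})^T\preceq15m_i^{-2}I,\qquad
\E\,u_i^{\otimes2}(u_i^{\otimes2})^T\preceq m_i^{-2}(2I+m_i\Pi_i),
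\]
where $\Pi_i$ projects onto the multiples of the identity matrix. Hence the first sum in \eqref{diag} is at most $225\,\E\|T_b\|_2^2/N\le C$. The second is at most
\[
\frac{4+2d}N\|T_b\|_2^2+\frac1N\Big\|\sum_eT_b(e,e,\cdot)\Big\|_2^2 .
\]
The first term here is $O(m)$. For the second, let $\Phi(\xi)=\log\E\exp\langle\xi,Z\rangle$. Differentiate the identity
$\E[\|Z\|_2^2\exp(\langle\xi,Z\rangle-\Phi)]=\sum_e\partial_e^2\Phi+\|\nabla\Phi\|_2^2$
at zero, $s=b-2$ times. With $\Sym$ denoting symmetrization, this gives
\[
\sum_e\cK_b(e,e,\cdot)=\E[\|Z\|_2^2\mathsf A_s]-\sum_{i=1}^{s-1}\binom si\Sym\sum_e\cK_{i+1}(e,\cdot)\otimes\cK_{s-i+1}(e,\cdot).
\]
By \eqref{ap1}, the first term has squared norm at most $C\Var\|Z\|_2^2\le CN$. Each inner sum is a product of two bounded operators of rank at most $N$, so its squared norm is also at most $CN$. This proves \eqref{diag}.
\end{proof}

The following lemma uses the score matching identity of Hyv\"arinen \cite{Hyv}.

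\begin{lemma}\label{two}
Fix $R\ge1$. Let $X_0,X_1$ be random vectors of the same dimension, at most $N$, with norms at most $m^C$ and Poincar\'e constants at most $\theta$, where $N\theta^R\to0$. Suppose that their mixed moments of order at most $2R$ differ negligibly. If $G'$ is an independent standard Gaussian vector, then the total variation distance between $X_0+G'$ and $X_1+G'$ tends to zero.
\end{lemma}

\begin{proof}
Let $\mathsf p_i$ be the density of $X_i+G'$, and let $\E_i$ be the corresponding expectation. Put $s^i=\nabla\log\mathsf p_i$. Let $P_e^i$ be the $L^2(\mathsf p_i)$ projection of $s_e^i$ onto the polynomials of degree at most $R$.

\emph{Each score is close to a polynomial.} Drop the index $i$. Put $f=s_e-P_e$, $g(x)=\E f(x+G')$ and $n_r^2=\E\|\nabla^rg(X)\|_2^2$. Integration by parts and the Hermite expansion give
\[
\E f^2=\E[fs_e]=-\E\partial_ef\le n_1,\qquad n_{R+1}^2\le(R+1)!\,\E f^2 .
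\]
We also have
\[
\E\big[f(X+G')\exp(\langle\xi,X+G'\rangle-\|\xi\|_2^2/2)\big]=\E\big[g(X+\xi)\exp\langle\xi,X\rangle\big].
\]
By orthogonality, the derivatives of the left side at $\xi=0$ vanish up to order $R$. Dividing by $\E\exp\langle\xi,X\rangle$ and differentiating, we find
\[
\E\nabla^rg=-\sum_{b=1}^r\binom rb\Sym\E[\mathsf A_b\otimes\nabla^{r-b}g],\qquad1\le r\le R .
\]
Now \eqref{ap1} and the Poincar\'e inequality yield
\[
n_r\le\|\E\nabla^rg\|_2+\sqrt\theta\,n_{r+1}\le C\theta(n_1+\dots+n_r)+\sqrt\theta\,n_{r+1}.
\]
For small $\theta$, induction on $r$ gives $n_r\le2\sqrt\theta\,n_{r+1}$. Hence $\E f^2\le C\theta^R$.

\emph{The two polynomials are close.} The polynomial $P_e^i$ minimizes $J_i(P)=\E_i[P^2+2\partial_eP]$, which depends only on moments of order at most $2R$. Since $s_e^i=-\E[G'_e\mid X_i+G']$, we have $\E_i(P_e^i)^2\le1$. So $\E P_e^i(x+G')^2\le1$ for some $x$ with $\|x\|_2\le m^C$. Expanding in Hermite polynomials around $x$ shows that the coefficients of $P_e^i$ are polynomially bounded. Therefore
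\[
\E_1(P_e^0-P_e^1)^2=J_1(P_e^0)-J_1(P_e^1)\le\sum_{i=0,1}|J_1(P_e^i)-J_0(P_e^i)|
\]
is negligible. It follows that $\omega_m:=\sum_i\E_i\|s^i-P^0\|_2^2\to0$.

\emph{Conclusion.} Put
\[
w=\frac{\mathsf p_0}{\mathsf p_0+\mathsf p_1},\qquad\chi=\frac12\int\frac{(\mathsf p_0-\mathsf p_1)^2}{\mathsf p_0+\mathsf p_1}\in[0,1].
\]
Then $\E_0w=(1+\chi)/2$, $\E_1w=(1-\chi)/2$ and $\E_0w^2+\E_1w^2=\E_0w$. Since $\nabla w=w(1-w)(s^0-s^1)$, we have
\[
\|\nabla w\|_2^2\le w\|s^0-P^0\|_2^2+(1-w)\|s^1-P^0\|_2^2 .
\]
Both densities have Poincar\'e constant at most $1+\theta\le2$. Thus
\[
\chi(1-\chi)/2=\Var_0w+\Var_1w\le2\omega_m .
\]
The same bounds hold, uniformly, for the pairs $(uX_0,uX_1)$ with $0\le u\le1$. The corresponding $\chi$ is continuous in $u$ and vanishes at $u=0$. For large $m$ it therefore never reaches $1/2$. Hence $\TV^2\le\chi\le8\omega_m\to0$.
\end{proof}

\begin{lemma}\label{spikes}
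In the setting of \eqref{param} and \eqref{X}, there is a bounded function $y$ of $(G,G_1,G_2)$ with the following property. Let $B$ be a fixed zero-one matrix with row and column sums at most $2\bar pm_2$. Then there are random matrices $\widetilde X_0,\widetilde X_1$, supported on $B$, such that $\widetilde X_i=B\circ X_i$ outside an event of negligible probability. They have norms at most $m^C$ and Poincar\'e constants at most $C\theta$, and their moments of order at most $2R$ differ negligibly.
\end{lemma}

\begin{proof}
The group acts on $(G,G_1,G_2)$ by $(O_1GO_2^T,O_1G_1,O_2G_2)$. Let $\Omega'$ be the intersection of the event $\Omega$ of Lemma \ref{prior} with the events $\|G_i^TG_i/m_i-I\|\le m^{-\epsilon/4}$, $i=1,2$. It is invariant, and its complement has negligible probability.

Put $\omega=\rho\sqrt{m_2}/\zeta$. By \eqref{param}, $\omega^2\le\theta(k/m)^{1/(2j)}$, so $\omega\to0$ and $\omega^{4j}=o(k/m)$. For $y$ in a fixed ball around $y^0$, define
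\[
\Psi_r(y)=\frac{\tr[(X_1X_1^T)^r]-\tr[(X_0X_0^T)^r]}{k\,\zeta^{2r}},\qquad1\le r\le R .
\]
Expand the traces into words in $S_y$, $S_{y^0}$, $\omega Z/\sqrt{m_2}$, $\omega G/\sqrt{m_2}$ and their transposes. Uniformly on $\Omega'$:
\begin{itemize}
\item the words with only $S$-factors contribute $R^{-1}\sum_l(y_l^{2r}-l^{2r})+o(1)$;
\item the mixed words have rank at most $k$ and contribute $O(\omega)$;
\item the words without $S$-factors cancel if $r<2j$, and otherwise contribute $O(\omega^{4j}m/k)=o(1)$.
\end{itemize}
So the coefficients of the polynomial map $\Psi$ converge to those of a map that vanishes at $y^0$ and has an invertible Vandermonde Jacobian there. By the implicit function theorem, for large $m$ the map $\Psi$ has a zero $y$ near $y^0$, which is a $C$-Lipschitz function of its coefficients. Use this $y$ on $\Omega'$, and $y=y^0$ elsewhere. By (M), the moments of $X_0$ and $X_1$ of order at most $2R$ differ negligibly.

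Next, $y$ is $C/\sqrt{km}$-Lipschitz in $(G,G_1,G_2)$ on $\Omega'$. To see this, fix the argument of $\Psi$ and compare two points of $\Omega'$. Each factor of a word has bounded operator norm and is $C/\sqrt m$-Lipschitz. If the word contains an $S$-factor, every term of its telescoped difference has rank at most $2k$, so its trace is $C\sqrt{k/m}$-Lipschitz. The other words that do not cancel have $C\omega^{4j}$-Lipschitz traces. Dividing by $k$, and recovering the coefficients of $\Psi$ by interpolation, gives the assertion.

For each column of $B$, take the submatrix of $G_1$ formed by the rows observed in that column. Do the same with $G_2$ for each row of $B$. Let $\Omega_B\subset\Omega'$ be the event on which all these submatrices have operator norm at most $C\sqrt{\bar pm}$. Since $\bar pm\ge\max\{k,\sqrt m\}$, its complement has negligible probability. On $\Omega_B$, for all $A$ of the appropriate size,
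\[
\|B\circ(G_1A^T)\|_2\le C\sqrt{\bar pm}\,\|A\|_2,\qquad\|B\circ(AG_2^T)\|_2\le C\sqrt{\bar pm}\,\|A\|_2 .
\]
The values of $\sqrt NS_y$ at two points of $\Omega_B$ differ by
\[
G_1\Lambda_y(G_2-G_2')^T+G_1(\Lambda_y-\Lambda_{y'})G_2'^{\,T}+(G_1-G_1')\Lambda_{y'}G_2'^{\,T},
\]
and $\|G_2'\|_2\le C\sqrt{km}$. Hence both $B\circ X_i$ are Lipschitz on $\Omega_B$, with constant
$C(\zeta\sqrt{\bar pm/N}+\rho)\le C\sqrt\theta$.
Extend them from $\Omega_B$ by Kirszbraun's theorem, and project onto a ball of radius $m^C$ that contains their values on $\Omega_B$. The resulting $\widetilde X_i$ are $C\sqrt\theta$-Lipschitz images of a standard Gaussian vector, and so have the stated properties.
\end{proof}

\end{document}
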